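# Lattice closures of small formulations of the cut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-dimensional lattice closure of a polyhedron is the intersection of all convex relaxations obtained by imposing the integrality of $k$ integral combinations of its integer variables. Dash, Günlük and Morán proved that this closure is polyhedral for rational data. They also observed that it can be far stronger than any single lattice: $k=1$ already gives the matching polytope. We show that, up to logarithmic factors, no such saving is possible for the cut polytope. If a rational mixed-integer linear formulation of the cut polytope of $K_n$ has $m$ inequalities, and one application of the $k$-dimensional lattice closure makes it exact, then $k\log^{11}(2k)\log^5 m=\Omega(n)$. The number of integer variables and the size of the coefficients are unrestricted. For polynomial-size formulations this forces $k=\Omega(n/\log^{16}n)$, while $k=n$ suffices. The main ingredient of the proof is an isolation theorem for measures on integer points near a polyhedron that contains no integer point.

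**Mathematics Subject Classification** 90C11 · 90C57 · 52C07

## 1 Introduction

Let $Q$ be a rational polyhedron, some of whose variables are required to be integral. A *$k$-dimensional lattice cut* for $Q$ is a linear inequality valid for
$$\{y\in Q:\ \pi_1^Ty\in\mathbb Z,\ \dots,\ \pi_k^Ty\in\mathbb Z\},$$
where $\pi_1,\dots,\pi_k$ are integral vectors supported on the integer variables. For $k=1$ these are the split cuts of Cook, Kannan and Schrijver [7]. Dash, Günlük and Morán [9] proved that the points satisfying all such cuts form a polyhedron, the *$k$-dimensional lattice closure* of $Q$. They also showed that each increase of $k$ can produce cuts that no finite number of rounds with smaller $k$ implies.

At the end of [9], the closure is compared with the use of one fixed lattice. Hildebrand, Weismantel and Zenklusen [15] showed that a polynomial-size formulation of the matching polytope of $K_n$ needs $\Omega(\sqrt{n/\log n})$ integrality constraints. Cevallos, Weltge and Zenklusen [6] improved this to $\Omega(n/\log n)$, even for formulations of size $2^{cn}$ with a small constant $c>0$, and proved the same bound for the cut polytope. As noted in [9], such bounds need not survive when all lattices are used together: by Edmonds' theorem [10], the $1$-dimensional lattice closure of the fractional matching polytope is integral.

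In this paper we determine, up to logarithmic factors, how much can be saved in this way for the cut polytope. Suppose that a rational mixed-integer linear formulation of the cut polytope of $K_n$ has $m$ inequalities, and that its $k$-dimensional lattice closure projects exactly onto that polytope. We prove that
$$k\,\log^{11}(2k)\,\log^5 m=\Omega(n).\tag{1}$$
The formulation may have any number of auxiliary integer and continuous variables, and the lattices may have arbitrarily large coefficients. Thus polynomial-size formulations need $k=\Omega(n/\log^{16}n)$, whereas the standard linearization needs only $k=n$. The bound holds even if the closure is only required to imply the positive semidefiniteness constraint of the usual max-cut relaxation.

The closest earlier results are [6] and the exponential lower bound of Fiorini et al. [12] for formulations without integrality constraints. The method of [6] turns a formulation with few integer variables into a small approximate linear formulation. It applies equally to matchings, so it cannot extend to closures. Bodur, Dash and Günlük [4] showed that extended formulations can strengthen the split closure. Dash and Dubey [8] proved lattice rank bounds for particular polytopes in the unit cube, and Eisenbrand et al. [11] approximated Gomory closures of packing polytopes by extended formulations. We know of no earlier lower bound that covers all formulations and all lattices of a growing dimension.

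Our proof uses the inequalities $a^TXa\ge0$ for $a\in\{\pm1\}^n$, whose slack at the vertex $X=bb^T$ is $(a^Tb)^2$. As in [6, 15], we remove integrality constraints by passing to slices of $Q$. The difficulty is that the lattice, and hence the slice, now depends on $a$. We therefore need large sets $A$ and $B$ such that, for each $a\in A$, a single slice contains the lifts of all $b\in B$. To obtain an almost linear bound, we remove many constraints at once. We do so with an isolation theorem in the spirit of Mulmuley, Vazirani and Vazirani [18], which may be of independent interest.

Section 2 contains the definitions and the known results that we use. In Sect. 3 we study nonnegative matrices that are bounded on orthogonal pairs of sign vectors. We prove the isolation theorem in Sect. 4. In Sect. 5 we prove (1) and deduce bounds for traveling salesman and stable set polytopes.

## 2 Preliminaries

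We write $\log$ for the binary logarithm and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Formulations and lattice closures

Let $Q\subseteq\mathbb R^N$ be a rational polyhedron defined by $m$ inequalities $s_i(y)\ge0$ and any number of equations. We call $m$ the *size* of $Q$ and assume $m\ge2$. Let $I$ index the integer variables, and let $Q^I=\{y\in Q:y_i\in\mathbb Z\text{ for } i\in I\}$. An integral matrix with $N$ columns is *admissible* if its columns outside $I$ are zero. The $k$-dimensional lattice closure is
$$\mathrm{Cl}_k(Q)=\bigcap_{\Pi}\operatorname{conv}\{y\in Q:\Pi y\in\mathbb Z^k\},$$
where $\Pi$ ranges over the admissible matrices with $k$ rows. Each set in this intersection is a rational polyhedron, and finitely many of them suffice [9, Lemma 1 and Theorem 2].

We call $Q$, together with $I$ and a rational affine map $\varphi$, a *formulation* of the polytope $P$ if $P=\operatorname{conv}\varphi(Q^I)$. It is *$k$-exact* if also $P=\varphi(\mathrm{Cl}_k(Q))$. We use the cut polytope in the affinely equivalent form
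$$\mathrm{CUT}_n=\operatorname{conv}\{bb^T:b\in\{\pm1\}^n\}.$$

### 2.2 Rectangles

A *rectangle* is a product $A\times B$ of finite sets, and a matrix is a real function on a rectangle. The *density* of a subset is the fraction of elements that it contains. Products and powers of matrices on rectangles are taken entrywise. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

A matrix $Z$ is a *mixture* if $Z(a,b)=\Pr[(a,b)\in\mathbf R]$ for some random, possibly empty, subrectangle $\mathbf R$. Intersecting independent rectangles shows that a product of mixtures is a mixture.

**Lemma 1** *If $G$ has nonnegative rank at most $p$ and entries at most $M>0$, then $G/(pM)$ is a mixture.*

*Proof* Write $G(a,b)=\sum_{i=1}^p\alpha_i(a)\beta_i(b)$ with nonnegative factors. Each term is at most $M$, so we may scale the factors to have $\alpha_i\le1$ and $\beta_i\le M$. Choose $i$ and $u,u'\in[0,1]$ uniformly and independently, and take the rectangle $\{\alpha_i>u\}\times\{\beta_i>Mu'\}$. □

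The next lemma is a version of the rank-halving argument of Nisan and Wigderson [19].

**Lemma 2** *Let $H$ have rank at most $r$ and support of density $\sigma>0$. Let $0<\delta<1$ and $\omega=2\log(1/\delta)+5$. There is a rectangle $R$ of density at least $\sigma^2r^{-\omega}$ such that $H$ vanishes on no subrectangle of density at least $\delta$ in $R$.*

*Proof* Let $\mu(R)$ be the density of $R$, let $\sigma(R)$ be the density of its intersection with the support, and let $\operatorname{rk}(R)$ be the rank of $H$ on $R$. Among the rectangles with $\sigma(R)>0$, choose $R=A\times B$ to maximize
$$\Phi(R)=\frac{\sigma(R)^2}{\mu(R)\operatorname{rk}(R)^{\omega}}.$$
Then $\mu(R)\ge\Phi(R)\ge\sigma^2r^{-\omega}$.

Suppose that $H$ vanishes on a subrectangle $A'\times B'$ of density at least $\delta$ in $R$. The zero block gives $\operatorname{rk}(A'\times B)+\operatorname{rk}(A\times B')\le\operatorname{rk}(R)$. By symmetry, assume that $\operatorname{rk}(A'\times B)\le\operatorname{rk}(R)/2$. If $\sigma(A'\times B)\ge\delta\sigma(R)/4$, then $\Phi(A'\times B)\ge2\Phi(R)$. Otherwise
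$$\Phi((A\setminus A')\times B)\ge\frac{(1-\delta/4)^2}{1-\delta}\,\Phi(R)>\Phi(R).$$
Both cases contradict the choice of $R$. □

### 2.3 Convex bodies and lattices

A *convex body* is a compact convex set with nonempty interior. For a symmetric body $D$, we write $D^\circ$ for its polar and $\|\cdot\|_D$ for its norm. The *width* of a vector $\theta$ on a set $K$ is $\sup_{x,x'\in K}\theta^T(x-x')$. A *lattice projection* is a linear map $U:\mathbb R^j\to\mathbb R^d$ with $d\ge1$ and $U\mathbb Z^j=\mathbb Z^d$. The letter $\xi$ denotes a standard Gaussian vector.

A sublattice $\Gamma_0$ of $\Gamma$ is *primitive* if $\Gamma_0=\Gamma\cap\operatorname{span}\Gamma_0$. The *quotient* $\Gamma/\Gamma_0$ is then the orthogonal projection of $\Gamma$ onto $(\operatorname{span}\Gamma_0)^\perp$, and $\det\Gamma=\det\Gamma_0\cdot\det(\Gamma/\Gamma_0)$. The zero lattice has determinant $1$.

We use the following results. The first is the subspace flatness theorem of Reis and Rothvoss [21], applied to a body whose covering radius is at least $1$. The second is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [20]. The others can be found in [1].

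**(F1)** If a convex body $K\subseteq\mathbb R^j$ has no integer point, then some lattice projection $U:\mathbb R^j\to\mathbb R^d$ satisfies $\operatorname{vol}(UK)^{1/d}\le C\log^3(2j)$.

**(F2)** If every sublattice $\Gamma_0$ of a $d$-dimensional lattice $\Gamma$ has $\det\Gamma_0\ge\tau^{\dim\Gamma_0}$, then
$$\sum_{u\in\Gamma\setminus\{0\}}\exp\big(-C\tau^{-2}\log^2(2d)\,|u|^2\big)\le\tfrac12 .$$

**(F3)** (Rogers–Shephard; Bourgain–Milman) For convex bodies $K$ and $D=-D$ in $\mathbb R^d$, we have $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$ and $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\ge(c/d)^d$.

**(F4)** For every symmetric body $D\subseteq\mathbb R^d$, there is a positive definite matrix $S$ with $\det S=1$ and $\mathbb E\|S\xi\|_D\le C\log(2d)\operatorname{vol}(D)^{-1/d}$.

**(F5)** (Sudakov) If $v_1,\dots,v_p$ have pairwise distances at least $\rho$, then $\mathbb E\max_i\xi^Tv_i\ge c\rho\sqrt{\ln p}$.

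Statement (F4) combines two standard estimates. The $\ell$-position theorem gives a linear image $D'$ of $D$, of the same volume, with $\mathbb E\|\xi\|_{D'}\,\mathbb E\|\xi\|_{D'^\circ}\le Cd\log(2d)$. Urysohn's inequality gives $\mathbb E\|\xi\|_{D'^\circ}\ge cd\operatorname{vol}(D')^{1/d}$. Rotational invariance of $\xi$ lets us take $S$ positive definite.

## 3 Orthogonal pairs

In this section $n$ is a multiple of $8$, and
$$\Omega=\Big\{a\in\{\pm1\}^n:\prod_i a_i=1\Big\}.$$
For $a,b\in\Omega$, the number $a^Tb$ is a multiple of $4$. Densities refer to $\Omega$ or $\Omega\times\Omega$ unless another ambient set is named.

We first prove a quantitative form of the Frankl–Rödl theorem [13]. The proof applies, one step at a time, the information-theoretic argument for set disjointness of Bar-Yossef et al. [2], as sharpened by Braun and Pokutta [5].

**Lemma 3** *Let $Z$ be a mixture on $\Omega\times\Omega$, and let $0<\lambda\le n/64$. If the mean of $Z$ over the orthogonal pairs is at most $2^{-\lambda}$, then its mean over all pairs is at most $2^{\,2-\lambda+512\lambda^2/n}$.*

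*Proof* Let $p_v$ be the mean of $Z$ over the pairs with $a^Tb=v$, and put $\ell_v=\log(1/p_v)$. Fix a multiple $v$ of $4$ with $|v|\le n/4$ and $p_v>0$. Let $v'=v\pm4$ and $q=n/8$.

**Step 1. We embed set disjointness.** To $x,y\in\{0,1\}^q$ we assign vectors $a(x),b(y)$ that begin with $q$ blocks of length three.

- Block $i$ of $a(x)$ is $(-1,1,1)$ if $x_i=0$, and $(1,1,-1)$ if $x_i=1$.
- Block $i$ of $b(y)$ is $(1,-1,1)$ if $y_i=0$, and $(1,1,-1)$ if $y_i=1$.

If $v'=v-4$, we negate all blocks of $b(y)$. The blocks then contribute $\pm(4x^Ty-q)$ to the inner product. As $|v|\le n/4$, the remaining $5n/8$ coordinates can be fixed so that $a(0)\in\Omega$ and $a(0)^Tb(0)=v$. All the vectors $a(x)$ and $b(y)$ then lie in $\Omega$.

The coordinate permutations and the even sign changes generate a group that acts transitively on the pairs in $\Omega\times\Omega$ with a given inner product. Apply a uniformly random element of this group to a random rectangle representing $Z$, and take the preimage under $(x,y)\mapsto(a(x),b(y))$. We obtain a random rectangle $\mathbf R$ in $\{0,1\}^q\times\{0,1\}^q$. It contains $(x,y)$ with probability $p_v$ if $x^Ty=0$, and with probability $p_{v'}$ if $x^Ty=1$.

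**Step 2. We compare $p_v$ and $p_{v'}$.** Independently for each $i$, let a fair coin $D_i$ select one of $X_i,Y_i$ to be zero, and let the other be a uniform bit. Given $(X,Y,D)$, draw $\mathbf T$ from the law of $\mathbf R$ conditioned on containing $(X,Y)$. This conditional law has relative entropy $\ell_v$ with respect to the law of $\mathbf R$. The pairs $(X_i,Y_i)$ are independent given $D$, so mutual information satisfies
$$\ell_v\ge I(\mathbf T;X,Y\mid D)\ge\sum_{i=1}^q I(\mathbf T;X_i,Y_i\mid D).\tag{2}$$

Fix $i$ and the coins other than $D_i$. The remaining coordinates of $X$ are then independent of those of $Y$. For a rectangle $T$, let $\alpha_u(T)$ be the probability that $X$, with $X_i$ set to $u$, lies in the first factor of $T$. Define $\beta_w(T)$ in the same way for $Y$, and put
$$P_{uw}(T)=\Pr[\mathbf R=T]\,\alpha_u(T)\beta_w(T)/p_v.$$
Then $P_{00},P_{10},P_{01}$ are the laws of $\mathbf T$ given the corresponding values of $(X_i,Y_i)$. The measure $P_{11}$ has total mass $p_{v'}/p_v$, and $P_{10}P_{01}=P_{00}P_{11}$.

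Let $h^2(P,P')=1-\sum_T\sqrt{P(T)P'(T)}$ be the squared Hellinger distance. If a fair bit selects a sample from $P$ or $P'$, the mutual information between the bit and the sample is at least $h^2(P,P')$; see [2]. With the other coins fixed, the $i$th term of (2) is therefore at least
$$\tfrac12h^2(P_{00},P_{10})+\tfrac12h^2(P_{00},P_{01})\ge\tfrac14h^2(P_{10},P_{01})\ge\tfrac14\Big(1-\sqrt{p_{v'}/p_v}\Big).$$
Here we used the triangle inequality for $h$, and then Cauchy–Schwarz for $\sum\sqrt{P_{00}P_{11}}$. Hence $\sqrt{p_{v'}/p_v}\ge1-32\ell_v/n$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, we obtain
$$\ell_v\le n/64\quad\Longrightarrow\quad\ell_{v'}\le(1+128/n)\,\ell_v.\tag{3}$$

**Step 3. We average over $v$.** If $|v|\le n/4$ and $\ell_v<\lambda e^{-32|v|/n}$, then $|v|/4$ applications of (3) give $\ell_0<\lambda$, a contradiction. Thus $\ell_v\ge\lambda(1-32|v|/n)$, and this inequality is trivial for $|v|>n/4$.

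For uniform $a,b\in\Omega$, the value $a^Tb$ is a sum of $n$ independent signs conditioned on an event of probability $1/2$. So $\mathbb E e^{t|a^Tb|}\le4e^{t^2n/2}$. Taking $t=32\lambda\ln2/n$ completes the proof. □

For an integer $r\ge2$, define
$$L=\Big\lfloor\frac{n}{2^{14}\log^2r}\Big\rfloor.\tag{4}$$

**Lemma 4** *Assume $L\ge\max\{6,\log r\}$. Let $R\subseteq\Omega\times\Omega$ be a rectangle of density at least $2^{-L}$, and let $G$ be a matrix on $R$ of nonnegative rank at most $r$.*

*(a) If $G$ vanishes on the orthogonal pairs in $R$, then it vanishes on a subrectangle of density at least $1/4$ in $R$.*

*(b) If $G\le1$ on the orthogonal pairs in $R$, then there is a subrectangle of density at least $1/8$ in $R$ on which $G\le r$ and every row of $G^L$ has mean at most $4^L$.*

*Proof* By Lemma 3 with $\lambda=n/1024$, a rectangle without orthogonal pairs has density at most $2^{2-n/2048}\le2^{2-8L}$. Hence the product of any two sets of density $2^{-3L}$ contains an orthogonal pair.

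Write $G(a,b)=\sum_{i=1}^r\alpha_i(a)\beta_i(b)$ with nonnegative factors. For each $i$, mark a set of rows of $R$, of density $2^{-3L}$ in $\Omega$, on which $\alpha_i$ is largest. Mark columns in the same way using $\beta_i$. Some row and some column marked for $i$ are orthogonal. On unmarked rows and columns, the $i$th term is therefore zero in case (a) and at most $1$ in case (b).

As $r2^{-3L}\le2^{-L-1}$, deleting all marked rows and columns leaves a rectangle $R_1$ of density at least $1/4$ in $R$. This proves (a).

In case (b) we have $G\le r$ on $R_1$. By Lemma 1, the matrix equal to $(G/r^2)^L$ on $R_1$ and zero elsewhere is a mixture. Apply Lemma 3 with $\lambda=2L\log r$, for which $512\lambda^2/n\le L/8$. Since $R_1$ has density at least $2^{-L-2}$, the mean of $G^L$ on $R_1$ is at most $2^{4+9L/8}$. At least half of the rows have mean at most $2^{5+9L/8}\le4^L$, and we keep those rows. □

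## 4 Isolating a lattice subspace

For a finitely supported probability measure $p$ on $\mathbb R^j$ and a vector $\theta$, let $p_\theta$ be the probability measure proportional to $p(x)e^{\theta^Tx}$. We want to concentrate $p_\theta$ on an affine subspace, using a vector $\theta$ whose width is not much larger than the codimension of that subspace.

We begin with a comparison with Gaussian vectors. Bizeul and Klartag [3] prove a stronger comparison for isotropic log-concave vectors. We are free to choose the covariance of the Gaussian, which permits a short proof. The symmetrization in it follows Milman and Pajor [17].

**Lemma 5** *Let $Y$ be a random vector with mean zero, supported in a convex body $\Theta\subseteq\mathbb R^d$, whose probability density is at most $M^d/\operatorname{vol}\Theta$. There is a positive definite matrix $S$ with*
$$(\det S)^{1/d}\ge\frac{c\operatorname{vol}(\Theta)^{1/d}}{M^2\log(2d)}$$
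*such that $\mathbb Ef(S\xi)\le\mathbb Ef(Y)$ for every nonnegative sublinear function $f$.*

*Proof* By approximation, it suffices to treat functions $f$ that are positive away from the origin. We first find a matrix for one such $f$, normalized so that $\mathbb Ef(Y)=1$.

The convex set $P=\Theta\cap\{f\le2\}$ has probability at least $1/2$. Let $Y'$ be $Y$ conditioned on $P$, and let $w=\mathbb EY'$. As $-w=\mathbb E[Y\mathbf 1_{Y\notin P}]/\Pr[Y\in P]$, we have $f(-w)\le2$. Hence $f\le4$ on the symmetric set $D=(P-w)\cap(w-P)$.

To bound the volume of $D$, consider the log-concave function $g(x)=\operatorname{vol}(P\cap(2x-P))$. Let $Y''$ be the average of two independent copies of $Y'$. Its probability density $\rho$ satisfies $\rho\le2^d(2M^d/\operatorname{vol}\Theta)^2g$. Since $Y''$ is supported in $\Theta$, we also have $\mathbb E\ln\rho(Y'')\ge-\ln\operatorname{vol}\Theta$. Jensen's inequality gives
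$$\operatorname{vol}D=g(w)\ge\exp\big(\mathbb E\ln g(Y'')\big)\ge(8M^2)^{-d}\operatorname{vol}\Theta.$$
Because $f\le4\|\cdot\|_D$, statement (F4) provides a positive definite $S$ with $\det S=1$ and
$$\mathbb Ef(S\xi)\le\eta\,\mathbb Ef(Y),\qquad\text{where }\eta=CM^2\log(2d)\operatorname{vol}(\Theta)^{-1/d}.\tag{5}$$

We now show that one matrix works for all $f$. Let $\mathcal S$ be the closed convex set of positive definite matrices with determinant at least $1$. For each $f$, the function $\Psi_f(S)=\mathbb Ef(S\xi)-\eta\,\mathbb Ef(Y)$ is convex and has compact sublevel sets on $\mathcal S$.

Suppose that the sets $\{\Psi_f\le0\}$ have no common point. Then the same is true for finitely many functions $f_i$, and $\max_i\Psi_{f_i}$ has a positive minimum on $\mathcal S$. By convex separation, some convex combination $\sum_i\lambda_i\Psi_{f_i}$ is positive throughout $\mathcal S$. This contradicts (5) for $f=\sum_i\lambda_if_i$. Dividing a common point by $\eta$ proves the lemma. □

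The next lemma selects the vector $\theta$.

**Lemma 6** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and differentiable, let $p$ be a finitely supported probability measure, and let $s>0$. There is a point $x_0$ in the convex hull of the support such that $\theta=s\nabla\psi(x_0)$ has the following property. If $E$ is a nonempty subset of the support, and $x_E$ is the mean of $p_\theta$ conditioned on $E$, then*
$$\psi(x_E)-\psi(x_0)-\nabla\psi(x_0)^T(x_E-x_0)\le\frac1s\ln\frac1{p_\theta(E)}.$$

*Proof* For a probability measure $w$ on the support, let $\bar w$ be its mean, and let $\mathrm{KL}$ denote relative entropy with natural logarithms. Choose $w^*$ to maximize $s\psi(\bar w)-\mathrm{KL}(w\|p)$, and let $x_0$ be its mean. Up to an additive constant, the objective equals
$$s\big[\psi(\bar w)-\psi(x_0)-\nabla\psi(x_0)^T(\bar w-x_0)\big]-\mathrm{KL}(w\|p_\theta).$$
This expression is nonpositive at $w^*$, and therefore at every $w$. Take $w$ to be $p_\theta$ conditioned on $E$. □

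We will take $\psi$ to be the logarithmic Laplace transform of the uniform measure on a convex body, a device used by Klartag [16] in a different context.

**Theorem 1** *There is an absolute constant $C_0\ge1$ with the following property. Let $1\le j\le k$, and let $K\subseteq\mathbb R^j$ be a nonempty rational polyhedron with no integer point. Then there is $d\in\{1,\dots,j\}$ such that, for every $\varepsilon\in(0,1/2]$ and every finitely supported probability measure $p$ on the integer points of a translate of $24(K-K)$, there are a vector $\theta$ and a rational affine subspace $F$ satisfying:*

1. *$\theta$ has width at most $C_0\,d\log^{10}(2k)\log(1/\varepsilon)$ on $K$;*
2. *$F$ has codimension at least $d/(C_0\log(2k))$ and is defined by linear forms that are bounded on $K$;*
3. *$p_\theta(F)\ge1-\varepsilon$.*

*Proof* **Step 1. We choose $d$.** Let $V$ be the span of the recession cone of $K$. The set $K+V$ has no integer point, because adding a suitable integral recession direction would move such a point into $K$. A lattice projection with kernel $V$ therefore maps $K$ to a polytope with no integer point. This polytope lies in a convex body with no integer point, so we may assume that $K$ is such a body.

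By (F1) and (F3), there is a lattice projection $U:\mathbb R^j\to\mathbb R^d$ such that $D=U(K-K)$ satisfies
$$\operatorname{vol}D\le\beta^d,\qquad\text{where }\beta=C\log^3(2k).\tag{6}$$
Choose $U$ with $d$ as small as possible. We construct $\theta$ and $F$ in $\mathbb R^d$ for the image of $p$, and then pull them back. The forms defining the resulting subspace are bounded on $K$. After a translation, $p$ is supported on the points of a translate of $\mathbb Z^d$ that lie in $24D$.

**Step 2. We choose $\theta$.** Let $\Theta=dD^\circ$. By (F3), $\operatorname{vol}\Theta\ge(c/\beta)^d$. Define
$$\psi(x)=\ln\Big(\frac1{\operatorname{vol}\Theta}\int_\Theta e^{u^Tx}\,du\Big).$$
Then $\psi\ge0$ by symmetry, and $\nabla\psi(x)\in\Theta$. Let $s=C'\log^{10}(2k)\log(1/\varepsilon)$, where $C'$ is a large constant on which the other constants in this proof do not depend. Lemma 6 gives $x_0\in24D$ and $\theta\in s\Theta$. The width of $\theta$ on $UK$ is at most $sd$, as required.

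Draw a point of $\Theta$ with probability density proportional to $e^{u^Tx_0}$, and let $Y$ be this point minus its mean. The density of $Y$ is at most $e^{24d}/\operatorname{vol}\Theta$. In terms of $Y$, Lemma 6 says that
$$\ln\mathbb E\,e^{Y^T(x_E-x_0)}\le\frac1s\ln\frac1{p_\theta(E)}.\tag{7}$$
Lemma 5, applied with a translate of $\Theta$, gives a matrix $S$ with $\det S\ge(2\tau)^d$, where $\tau=c/(\beta\log(2k))$. Taking $f(u)=|u^Tv|$ in that lemma shows that
$$|Sv|\le\sqrt{\pi/2}\;\mathbb E|Y^Tv|\qquad\text{for all }v.\tag{8}$$
In particular, $|Sv|\le3d$ for $v\in D$.

**Step 3. We choose the direction of $F$.** Among the quotients $\Gamma$ of $S\mathbb Z^d$ with $\det\Gamma\ge2^d\tau^{\dim\Gamma}$, choose one of least dimension $q$. The lattice $S\mathbb Z^d$ qualifies and the zero lattice does not, so $1\le q\le d$. Let $P$ be the orthogonal projection onto $\operatorname{span}\Gamma$.

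If $\Gamma_0$ is a nonzero primitive sublattice of $\Gamma$, then $\Gamma/\Gamma_0$ does not qualify, and so $\det\Gamma_0>\tau^{\dim\Gamma_0}$. The same bound follows for all nonzero sublattices. By (F2),
$$\sum_{u\in\Gamma\setminus\{0\}}e^{-\kappa|u|^2}\le\tfrac12,\qquad\text{where }\kappa=C\log^{10}(2k)\ge1.$$
If a ball of radius $\rho$ contains $i\ge2$ points of $\Gamma$, this gives $(i-1)e^{-4\kappa\rho^2}\le1/2$. Consequently,
$$\text{every ball of radius }\rho\text{ contains at most }e^{4\kappa\rho^2}\text{ points of }\Gamma.\tag{9}$$

We claim that $d\le Cq\log(2k)$. This is clear if $q=d$. Otherwise, expressing $PS$ in a basis of $\Gamma$ gives a lattice projection onto $\mathbb R^q$. By the minimality of $d$ in (6),
$$\beta^q<\frac{\operatorname{vol}_q(PSD)}{\det\Gamma}\le\frac{(6d)^q}{2^d\tau^q}.$$
Thus $2^{d/q}<6d/(\beta\tau)\le Ck\log(2k)$, which proves the claim.

The fibers of $PS$ have codimension $q$. In the coordinates before the translation, those that meet the support of $p$ are rational. It remains to find a fiber that carries almost all of $p_\theta$.

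**Step 4. We show that one fiber dominates.** Let $E_1,E_2,\dots$ be the nonempty intersections of the fibers with the support, in order of decreasing $p_\theta$-measure. Fix $i\ge2$ and write $p_\theta(E_i)=e^{-st}$. For $l\le i$, put $v_l=x_{E_l}-x_0$ and $u_l=PSv_l$. The points $u_1,\dots,u_i$ are distinct and lie in one translate of $\Gamma$. By (7),
$$\mathbb E\,e^{Y^Tv_l}\le e^t\qquad\text{for }l\le i.$$
We show that $u_1,\dots,u_i$ can be covered by at most $e^t$ balls of radius $C\sqrt t$.

Suppose first that $t\le1$, and put $z=Y^Tv_l$. We have $\mathbb Ez=0$ and $e^z-1-z\ge\min\{z^2,|z|\}/3$. Hence $\mathbb E\min\{z^2,|z|\}\le6t$, and so $\mathbb E|z|\le\sqrt{6t}+6t$. By (8), $|u_l|\le C\sqrt t$, and one ball suffices.

Now let $t>1$, and suppose that $\lceil e^t\rceil$ of the points $u_l$ have pairwise distances at least $\rho$. The same then holds for the corresponding points $Sv_l$. Let $f(u)$ be the maximum of $0$ and the corresponding values $u^Tv_l$. By (F5), Lemma 5 and Jensen's inequality,
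$$c\rho\sqrt t\le\mathbb Ef(S\xi)\le\mathbb Ef(Y)\le\ln\big(1+\lceil e^t\rceil e^t\big)\le4t.$$
Thus, for $\rho=C\sqrt t$ with $C$ large, a maximal $\rho$-separated subset has at most $e^t$ points. The balls of radius $\rho$ around these points give the cover.

By (9), we conclude that $i\le e^{C\kappa t}$, that is, $p_\theta(E_i)\le i^{-s/(C\kappa)}$. For large $C'$ we have $s/(C\kappa)\ge2+\log(1/\varepsilon)$. Then
$$\sum_{i\ge2}p_\theta(E_i)\le\varepsilon\sum_{i\ge2}i^{-2}\le\varepsilon,$$
and we take $F$ to be the fiber containing $E_1$. □

## 5 Formulations of the cut polytope

Let $n\ge16$ be a multiple of $8$. Fix a rational polyhedron $Q$ of size $m$, its integer variables, and an affine map $\varphi$ into the symmetric $n\times n$ matrices. Until Theorem 2, we assume the following:

- for each $b\in\Omega$, there is a point $y_b\in Q^I$ with $\varphi(y_b)=bb^T$;
- every matrix in $\varphi(\mathrm{Cl}_k(Q))$ is positive semidefinite.

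Put $r=m+1$ and $s_0=1$, and define $L$ by (4). For $B\subseteq\Omega$, let $\mathcal K(B)$ be the cone generated by the $r$ vectors $(s_i(y_b))_{b\in B}$. A matrix whose rows lie in $\mathcal K(B)$ has nonnegative rank at most $r$.

As in the factorization theorem of Yannakakis [22], we use Farkas' lemma in the following form. If an affine subspace $W$ contains $y_b$ for all $b\in B$, then every affine function $f$ satisfies
$$f\ge0\text{ on }Q\cap W\quad\Longrightarrow\quad(f(y_b))_{b\in B}\in\mathcal K(B).\tag{10}$$

### 5.1 Selecting one cut for each row

**Lemma 7** *There are rational $k$-dimensional lattice cuts $h_a(y)\ge0$, for $a\in\Omega$, such that the matrix $H(a,b)=h_a(y_b)$ has rank at most $r$, vanishes on all orthogonal pairs, and has support of density at least $1/(2r)$.*

*Proof* Let $h\ge0$ be a lattice cut. It holds at $y_b+tw$ for every integral recession direction $w$ of $Q$ and every $t\in\mathbb N$. Hence $h$ is bounded below on $Q$. By (10), the vector $(h(y_b))_{b\in\Omega}$ lies in the span of $\mathcal K(\Omega)$, which has dimension at most $r$. This gives the rank bound for any choice of cuts.

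By [9], $\mathrm{Cl}_k(Q)$ is defined by finitely many rational lattice cuts, among which we include $1\ge0$. The affine function $a^T\varphi(y)a$ is nonnegative on this polyhedron, so it is a nonnegative combination of these cuts.

By Carathéodory's theorem, the vector $((a^Tb)^2)_{b\in\Omega}$ is therefore a positive combination of at most $r$ vectors $(h(y_b))_{b\in\Omega}$. These vectors are nonnegative, so each vanishes wherever $a^Tb=0$. At least half of the elements of $\Omega$ are not orthogonal to $a$. One of the cuts is thus positive on a set of density at least $1/(2r)$, and we call it $h_a$. □

### 5.2 Reducing the lattice-dimension

We say that a rectangle $A\times B$ has *order at most $j$* if, for every $a\in A$, there are a rational affine subspace $W_a$ containing $\{y_b:b\in B\}$ and an admissible matrix $\Pi_a$ with at most $j$ rows such that
$$h_a(y)\ge0\quad\text{whenever }y\in Q\cap W_a\text{ and }\Pi_ay\text{ is integral}.$$
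Every rectangle has order at most $k$. On a rectangle of order $0$, the matrix $H$ has nonnegative rank at most $r$, by (10).

Let $\Delta=C_1\log^{11}(2k)\log^2r$, where $C_1$ is a sufficiently large absolute constant.

**Proposition 8** *Assume $k\Delta\le L$. Let $R$ be a rectangle of density at least $2^{-L}$ and order at most $j$, where $1\le j\le k$. Then, for some $q\in\{1,\dots,j\}$, there is a subrectangle of order at most $j-q$ and of density at least $2^{-q\Delta}$ in $R$.*

*Proof* Let $R=A\times B$ and $Q_a=Q\cap W_a$. If $h_a\ge0$ on $Q_a$, we say that row $a$ has *type* $0$, and we put $\gamma_a=1$.

**Step 1. We associate a polyhedron with every other row.** Let $y_a^\circ$ minimize $h_a$ on $Q_a$, with value $-\delta_a<0$. Define
$$\gamma_a=3+2h_a/\delta_a,\qquad K_a=\Pi_a\{y\in Q_a:\gamma_a(y)\le2\}.$$
Then $\gamma_a\ge1$ on $Q_a$ and $\gamma_a(y_a^\circ)=1$. The set $K_a$ is a nonempty rational polyhedron. It has no integer point, because $\gamma_a\le2$ implies $h_a<0$.

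For $y\in Q_a$, the point $y_a^\circ+(y-y_a^\circ)/\gamma_a(y)$ lies in $Q_a$, and $\gamma_a$ is less than $2$ there. Therefore
$$\Pi_a(y-y_a^\circ)\in\gamma_a(y)\,(K_a-K_a)\qquad\text{for all }y\in Q_a.\tag{11}$$
The *type* of row $a$ is the number $d$ that Theorem 1 assigns to $K_a$.

The matrix $\gamma_a(y_b)/3$ has rows in $\mathcal K(B)$ and is at most $1$ on orthogonal pairs. Apply Lemma 4(b), and then keep the rows of the most frequent type $d$. We obtain a rectangle $R_1=A_1\times B_1$, of density at least $1/(8(k+1))$ in $R$, on which
$$\gamma_a(y_b)\le3r\qquad\text{and}\qquad\frac1{|B_1|}\sum_{b\in B_1}\gamma_a(y_b)^L\le12^L.\tag{12}$$
If $d=0$, then $R_1$ has order $0$ and we are done. Otherwise put
$$\varepsilon=\frac1{24r},\quad T=C_0\,d\log^{10}(2k)\log\frac1\varepsilon,\quad J=\lceil96T\rceil,\quad q=\Big\lceil\frac d{C_0\log(2k)}\Big\rceil.$$
For large $C_1$, we have $2J\le k\Delta\le L$.

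**Step 2. We concentrate each row on one slice.** Fix $a\in A_1$, and let $B_a=\{b\in B_1:\gamma_a(y_b)\le24\}$. This set is nonempty by (12). Give each $b\in B_a$ probability proportional to $e^{T\gamma_a(y_b)}$, and let $p$ be the resulting law of the integer point $\Pi_ay_b$. By (11), Theorem 1 applies to $p$. It gives a vector $\theta_a$ of width at most $T$ on $K_a$, and a subspace $F_a$ of codimension at least $q$.

Call $(a,b)\in R_1$ *bad* if $\Pi_ay_b\notin F_a$. Define matrices on $R_1$ by
$$G(a,b)=T\gamma_a(y_b)+\theta_a^T\Pi_a(y_b-y_a^\circ),\qquad Z=\sum_{i=0}^J\frac{G^i}{i!}.$$
By (10) and (11), the rows of $G$ lie in $\mathcal K(B_1)$, and $0\le G(a,b)\le2T\gamma_a(y_b)$. In particular, $Z\ge1$.

For $b\in B_a$ we have $G(a,b)\le J/2$. Markov's inequality for the Poisson distribution then gives $e^G/2\le Z\le e^G$ at these entries. By Theorem 1, the bad entries with $b\in B_a$ carry at most a fraction $2\varepsilon$ of the sum of row $a$ of $Z$.

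For $b\notin B_a$, the inequality $J\le L$ gives $Z(a,b)\le e^{48T}(\gamma_a(y_b)/24)^L$. By (12), these entries sum to at most $|B_1|e^{48T}2^{-L}$. This is at most $\varepsilon|B_1|$, since $L\ge192T$ and $T\ge\log(1/\varepsilon)$.

Altogether, bad entries carry at most a fraction $3\varepsilon=1/(8r)$ of the sum of $Z$.

**Step 3. We find a rectangle with few bad entries.** The nonnegative rank of $Z$ is at most $\sum_{i\le J}r^i\le2r^J$. Since $G\le6Tr$, the entries of $Z$ are at most $e^{6T}r^J$. As $2e^{6T}\le r^J$, Lemma 1 shows that $Z/r^{3J}$ is a mixture.

Let $\mathbf R$ be a random rectangle representing this mixture, and let $\mu_1$ denote density in $R_1$. Then
$$\mathbb E\big[\mu_1(\mathbf R)-4r\,\mu_1(\text{bad entries of }\mathbf R)\big]\ge\tfrac12\,\mathbb E\mu_1(\mathbf R)\ge\tfrac12r^{-3J}.$$
Some realization $A_2\times B_2$ therefore has density at least $r^{-3J}/2$ in $R_1$, and at most a fraction $1/(4r)$ of its entries are bad.

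**Step 4. We remove the bad entries.** We adapt an argument of Gavinsky and Lovett [14]. Let $A_3\subseteq A_2$ consist of the rows in which at most a fraction $1/(2r)$ of the columns in $B_2$ are bad. Then $|A_3|\ge|A_2|/2$.

Consider the vectors $(f(\Pi_ay_b))_{b\in B_2}$, where $a\in A_3$ and $f=0$ is one of the affine equations defining $F_a$. Such an $f$ is bounded on $K_a$. By (11), adding a large multiple of $\gamma_a$ to $f(\Pi_ay)$ makes it nonnegative on $Q_a$. By (10), all these vectors therefore lie in the span of $\mathcal K(B_2)$, and at most $r$ of them span the rest.

Each of the spanning vectors has support of density at most $1/(2r)$ in $B_2$. Deleting their supports leaves a set $B_3$ with $|B_3|\ge|B_2|/2$, and $A_3\times B_3$ has no bad entry.

The subspace $F_a$ is rational and contains an integer point. We can thus write $F_a=\{x:Ux=z\}$, where $z$ is integral and $U$ consists of at least $q$ rows of a unimodular matrix. Let $U'$ consist of the other rows. Replacing $W_a$ by $W_a\cap\Pi_a^{-1}(F_a)$ and $\Pi_a$ by $U'\Pi_a$ shows that $A_3\times B_3$ has order at most $j-q$.

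The density of $A_3\times B_3$ in $R$ is at least $r^{-3J}/(64(k+1))$. Since $J\le Cq\log^{11}(2k)\log r$, this is at least $2^{-q\Delta}$ when $C_1$ is large. □

### 5.3 The lower bound

We can now prove the main theorem, for all $n$.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, let $Q$ be a rational polyhedron of size $m\ge2$ with any set $I$ of integer variables, and let $\varphi$ be an affine map into the symmetric $n\times n$ matrices. Suppose that $\varphi(Q^I)$ contains $bb^T$ for every $b\in\{\pm1\}^n$, and that every matrix in $\varphi(\mathrm{Cl}_k(Q))$ is positive semidefinite. Then*
$$k\,\log^{11}(2k)\,\log^5m\ \ge\ cn.$$
*In particular, this holds for every $k$-exact formulation of $\mathrm{CUT}_n$.*

*Proof* The hypotheses pass to principal submatrices. After adjusting $c$, we may therefore assume that $n\ge16$ is a multiple of $8$. Suppose that the inequality fails. If $c$ is small enough, then (4) gives $L\ge20k\Delta\log r$.

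Apply Lemma 2 to the matrix $H$ of Lemma 7, with $\delta=2^{-k\Delta-2}$. We obtain a rectangle $R$ of density at least
$$(2r)^{-2}\,r^{-2k\Delta-9}\ge2^{-15k\Delta\log r},$$
such that $H$ vanishes on no subrectangle of density at least $\delta$ in $R$.

Every subrectangle of density at least $2^{-k\Delta}$ in $R$ has density at least $2^{-L}$ in $\Omega\times\Omega$. We can thus apply Proposition 8 repeatedly, starting from $R$ and $j=k$. The values of $q$ sum to $k$, so we reach a rectangle of order $0$ and of density at least $2^{-k\Delta}$ in $R$.

On this rectangle, $H$ has nonnegative rank at most $r$ and vanishes on the orthogonal pairs. By Lemma 4(a), it vanishes on a subrectangle of density at least $2^{-k\Delta}/4=\delta$ in $R$. This is a contradiction. □

**Corollary 9** *Every $k$-exact formulation of $\mathrm{CUT}_n$ of size $n^{O(1)}$ has $k=\Omega(n/\log^{16}n)$, and every one of size $2^{n^{o(1)}}$ has $k\ge n^{1-o(1)}$. Conversely, $\mathrm{CUT}_n$ has an $n$-exact formulation of size $O(n^2)$.*

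*Proof* The lower bounds follow from Theorem 2. For the upper bound, take $n$ integer variables $x_i\in[0,1]$ and continuous variables $x_{ij}$ with
$$\max\{0,\,x_i+x_j-1\}\le x_{ij}\le\min\{x_i,x_j\}.$$
Integrality of $x_1,\dots,x_n$ forces $x_{ij}=x_ix_j$. For $b=2x-\mathbf 1$, the matrix $bb^T$ is then an affine function of these variables. A single lattice of dimension $n$ therefore suffices. □

**Corollary 10** *Every $k$-exact formulation of size $m$ of the traveling salesman polytope on $n$ cities satisfies $k\log^{11}(2k)\log^5m=\Omega(\sqrt n)$. The same holds for the stable set polytopes of some graphs on $n$ vertices.*

*Proof* By [12], each of these polytopes has a face that maps affinely onto $\mathrm{CUT}_{n'}$ with $n'=\Omega(\sqrt n)$. Add a rational equation defining that face to the formulation. The size does not change, and the mixed-integer points above the vertices of the face remain feasible. The new closure lies in the old closure and satisfies the added equation, so it maps into the face. Theorem 2 applies to the composite map. □

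## 6 Concluding remarks

For polynomial-size formulations of the matching polytope, passing from one lattice to all lattices lowers the required dimension from $\Omega(n/\log n)$ to $1$. Corollary 9 shows that for the cut polytope the corresponding gain is at most a polylogarithmic factor.

Every $k$-branch split cut is a $k$-dimensional lattice cut. So is every cut obtained by removing the interior of a lattice-free convex set in the space of $k$ integral forms; see [9, Sects. 6.4 and 7]. Theorem 2 therefore applies to one round of all these cuts taken together.

Our bound concerns one round of the closure and requires the inequalities $a^TXa\ge0$ to hold exactly. It becomes trivial once $\log m$ reaches order $n^{1/5}$, whereas the single-lattice bound of [6] holds up to size $2^{cn}$. We have not optimized the logarithmic factors. It would be interesting to know whether every $k$-exact formulation of $\mathrm{CUT}_n$ satisfies $k+\log m=\Omega(n)$.

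## References

1. Artstein-Avidan, S., Giannopoulos, A., Milman, V.D.: Asymptotic Geometric Analysis, Part I. American Mathematical Society, Providence (2015)
2. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. **68**, 702–732 (2004)
3. Bizeul, P., Klartag, B.: Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint (2025)
4. Bodur, M., Dash, S., Günlük, O.: Cutting planes from extended LP formulations. Math. Program. **161**, 159–192 (2017)
5. Braun, G., Pokutta, S.: Common information and unique disjointness. Algorithmica **76**, 597–629 (2016)
6. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: Proceedings of SODA 2018, pp. 788–807 (2018)
7. Cook, W.J., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. **47**, 155–174 (1990)
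8. Dash, S., Dubey, Y.: On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344 (2021)
9. Dash, S., Günlük, O., Morán R., D.A.: Lattice closures of polyhedra. Math. Program. **181**, 119–147 (2020)
10. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
11. Eisenbrand, F., Fiorini, S., Rohwedder, L., Wei, J.: Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222 (2026)
12. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2), Article 17 (2015)
13. Frankl, P., Rödl, V.: Forbidden intersections. Trans. Am. Math. Soc. **300**, 259–286 (1987)
14. Gavinsky, D., Lovett, S.: En route to the log-rank conjecture: new reductions and equivalent formulations. In: Proceedings of ICALP 2014, pp. 514–524 (2014)
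15. Hildebrand, R., Weismantel, R., Zenklusen, R.: Extension complexity lower bounds for mixed-integer extended formulations. In: Proceedings of SODA 2017 (2017)
16. Klartag, B.: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. **16**, 1274–1290 (2006)
17. Milman, V.D., Pajor, A.: Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math. **152**, 314–335 (2000)
18. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
19. Nisan, N., Wigderson, A.: On rank vs. communication complexity. Combinatorica **15**, 557–565 (1995)
20. Regev, O., Stephens-Davidowitz, N.: A reverse Minkowski theorem. Ann. Math. **199**, 1–49 (2024)
21. Reis, V., Rothvoss, T.: The subspace flatness conjecture and faster integer programming. In: Proceedings of FOCS 2023 (2023). arXiv:2303.14605
22. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
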